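# Ratchet Reinforcement Learning: Optimal Regret at Every Sample Size, However Late the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes does an agent lose because its rewards arrive late? Multi-step methods such as Highway RL are designed to reduce this loss, but their guarantees concern exact operators. Regret bounds do cover sampled data. When states can be revisited, however, the best bounds carry an additive term of order $S^2A$ for $S$ states and $A$ actions, and they become optimal only after a long burn-in. We remove this term. Our algorithm is one-step Q-learning with replay and a *ratchet gate*, which accepts a backup only if it lowers an optimistic table. In episodic tasks with total reward at most one, its regret after $K$ episodes is $\widetilde O(\sqrt{SAK})$ for every $K$, with only logarithmic dependence on the episode length. This matches the lower bound for tasks with no delay at all. The same algorithm has regret $\widetilde O(B\sqrt{SAK}+BSA)$ in stochastic shortest path problems with optimal costs at most $B$. In average-reward problems with bias span at most $D$, its regret is $\widetilde O(\sqrt{DSAT})$ for every $T$. The proof shows that a decreasing sequence of value functions has a single overfitting budget of size $\widetilde O(S)$, shared by all state-action pairs and all time steps.

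## 1 Introduction

In many reinforcement learning (RL) tasks, the score is revealed thousands of steps after the actions that determined it. One-step bootstrapping moves this information backward slowly, which has motivated eligibility traces, reward redistribution and multi-step off-policy operators. Wang et al. (2024) propose a *highway gate* that makes such an operator converge for any lookahead depth and any behavioral policy. On their toy tasks, the number of episodes needed hardly changes with the delay. They leave the analysis with sampled data open.

The underlying question is whether a delayed reward must cost more episodes than an immediate one. With immediate rewards the problem is a contextual bandit, whose minimax regret is of order $\min\{K,\sqrt{SAK}\}$. With long episodes, the best known bounds have the form $\widetilde O(\sqrt{SAK}+S^2A)$ after normalization (Zhang et al., 2021; Tarbouriech et al., 2021). They improve on the trivial bound only after $S^2A$ episodes, and they reach the bandit rate only after $S^3A$. Zhang et al. (2024) removed the burn-in for layered MDPs, in which no state can recur within an episode. Their argument depends on the layers. The corresponding question for infinite-horizon problems is posed as open by Zamir et al. (2026).

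This paper removes the burn-in in the presence of arbitrary cycles. It makes four contributions.

1. We trace the $S^2A$ term to overfitting of replayed transitions, and show that it cannot be avoided for unrestricted sequences of value functions (Section 3).
2. We prove that *decreasing* sequences overfit by only $\widetilde O(S)$ in total, up to a multiscale variance term. We control that term with a sampled version of the inequality behind the highway gate (Sections 4.1 and 4.2).
3. We deduce a variance-dependent bound whose additive term is linear in $SA$. It gives regret that is minimax optimal up to logarithms for episodic, stochastic shortest path and average-reward problems (Section 4.3). To our knowledge, these are the first bounds for these models with the optimal leading term and no term superlinear in $S$.
4. The bounds are attained by *Ratchet Q-Learning*, which needs one backup per step and no planning. The main guarantee also allows extra backups and off-policy data from unknown behavioral policies, without importance sampling (Section 5).

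## 2 Preliminaries

A Markov decision process (MDP) has a set $\mathcal S$ of $S$ states, a set of $A$ actions, a terminal symbol $\bot$ and a discount factor $\gamma\in[1/2,1]$. A state-action *pair* $e=(s,a)$ produces an *outcome* $(r,s')$ with unknown law $P_e$, where $s'\in\mathcal S\cup\{\bot\}$. Every function on $\mathcal S$ is extended by zero at $\bot$.

We write $P_e$ and $\mathrm{Var}_e$ for expectation and variance over the outcome, so that $P_ef=\mathbb E f(s')$. The one-step *target* of a value function $v$ is $Y_v=r+\gamma v(s')$.

**Assumption 1.** The learner knows a number $B$ such that $|r|\le B$ and the Bellman optimality equation
$$Q^*(e)=P_eY_{V^*},\qquad V^*(s)=\max_aQ^*(s,a)$$
has a solution with $\|V^*\|_\infty\le B$.

For $e=(s,a)$, let $\mathrm{gap}(e)=V^*(s)-Q^*(e)\ge0$ and $\sigma(e)^2=\mathrm{Var}_e(Y_{V^*})$.

**Interaction.** At step $t$ the learner plays $e_t=(s_t,a_t)$ and observes $(r_t,s_t')$. If $s_t'\ne\bot$, then $s_{t+1}=s_t'$. Otherwise a new episode starts at an arbitrary state, which may depend on the past.

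All outcomes are stored in a replay buffer. Between steps, the buffer may also receive transitions from other policies. We require only that each stored outcome has law $P_e$ given its pair and the past.

Let $\widehat P_{e,n}$ be the average over the first $n$ stored outcomes of $e$. Let $n_t\ge1$ be the number of stored outcomes of $e_t$ once the outcome of step $t$ has been added.

**Notation.** In a statement about the first $T$ steps, $N\ge T$ is the size of the buffer after step $T$, and
$$L=\log(8SAN/\delta),\qquad \delta\in(0,1).$$
Without extra data, $N=T$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $L$.

## 3 The Overfitting Issue of Replayed Backups

The highway gate takes the larger of the one-step and $n$-step expected returns. It preserves $Q^*$ because
$$P_eY_{V^*}\le V^*(s)\qquad\text{for every pair } e=(s,a). \tag{1}$$
Iterating (1) shows that no behavioral policy can exceed the optimal value in expectation, at any lookahead depth. A sampled return can exceed it. Suppose $\gamma=1$ and a pair leads to a state that pays a fair coin flip. Its value is $1/2$, while the gate applied to one sampled trajectory has mean $3/4$.

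A learner must therefore average over stored outcomes. This creates a second difficulty.

**The overfitting issue.** The current table $V_t$ depends on the outcomes used to back it up. A regret analysis has to bound
$$\sum_{t\le T}(\widehat P_{e_t,n_t}-P_{e_t})V_t. \tag{2}$$
For a fixed function with values in $[0,1]$, this sum is $\widetilde O(\sqrt{SAT})$. For functions chosen after seeing the data, it can be much larger.

**MDP Example 1.** Let $S$ be a multiple of four, and let every pair lead to a uniformly random state. Suppose that each pair has $S/2$ stored outcomes, and let $f_e$ be the indicator of the stored successors of $e$. Then $P_ef_e\le1/2$, while $\widehat P_{e,n}f_e\ge2/3$ during the next $S/4$ visits to $e$. If $V_t=f_{e_t}$, these $S^2A/4$ visits contribute at least $S^2A/24$ to (2).

**Summary.** An argument that allows arbitrary tables pays for the dimension $S$ once per pair. In the example, however, each entry of the table rises and falls many times. The next section shows that forbidding the rises removes the problem.

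## 4 Ratchet Reinforcement Learning

We first define the gate, then bound the overfitting that it permits, and finally derive the regret bounds. Appendix A contains the proofs.

### 4.1 Safe Learning with the Ratchet Gate

For integers $j\ge2$, set $\lambda_j=2^{-j}/B$ and $\iota_j=\log(2SAj^2/\delta)$. For a pair with $n$ stored outcomes, define the *softmax backup*
$$U_{e,n}(v)=\min_{j\ge2}\ \frac1{\lambda_j}\left(\log\widehat P_{e,n}\exp(\lambda_jY_v)+\frac{18\iota_j}{n}\right). \tag{3}$$
It is monotone in $v$. By Jensen's inequality it is at least $\widehat P_{e,n}Y_v$.

The table starts at $Q\equiv B$, and we always write $V(s)=\max_aQ(s,a)$. Entries change only through the *ratchet gate*
$$Q(e)\leftarrow\min\{Q(e),\,U_{e,n}(V)\}, \tag{4}$$
where $n\ge1$ is the current count of $e$. At each step the learner acts greedily, stores the outcome, and applies (4) to the pair it played. We denote by $Q_t$ and $V_t$ the tables at the moment $a_t$ is chosen.

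With high probability $Q\ge Q^*$ throughout (Lemma A.2). The gate also yields a sampled form of (1), for *later* tables along *earlier* trajectories.

**Lemma 1.** For all $t\le t'\le T$,
$$P_{e_t}Y_{V_{t'}}-V_{t'}(s_t)\le\max\Big\{P_{e_t}Y_{V_t}-V_t(s_t),\ \max_{n_t\le n\le N}(P_{e_t}-\widehat P_{e_t,n})Y_{V_{t'}}\Big\}.$$

The direction of time matters here. An earlier table may rest on very few samples of $e_t$. Every change made after step $t$ uses at least $n_t$ samples.

### 4.2 Decreasing Tables Share One Overfitting Budget

Let $\kappa=\lceil\log_2(N+1)\rceil$, and consider functions on $\mathcal S$ with
$$2\ge W_1\ge W_2\ge\dots\ge W_{2^\kappa}=0. \tag{5}$$
In our application $W_t=(V_t-V^*)/B$ for $t\le T$. We decompose these functions in two ways.

**By time.** Round $t$ up to $t(\ell)=2^\ell\lceil t/2^\ell\rceil$ for $0\le\ell\le\kappa$. For $\ell<\kappa$, put
$$\Delta_t^\ell=W_{t(\ell)}-W_{t(\ell+1)}\ge0 .$$

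**By magnitude.** For $u\in\{1,\frac12,\dots,2^{-\kappa}\}$, define the *slice*
$$g_u(x)=\min\{1,(x/u-1)_+\}.$$

The *multiscale variance* of the sequence is
$$\Gamma_t(e)=\sum_{\ell<\kappa}\sum_u u\,\mathrm{Var}_e\big(g_u(\Delta_t^\ell)\big).$$

**Theorem 1.** Fix $N$ and $\beta\in(0,1]$. With probability at least $1-\delta/(8N^2)$, the following holds for every sequence (5). There are numbers $z_e\ge0$ with
$$\sum_ez_e\lesssim SL^3$$
such that, for all $e$, $t$, $\ell$ and $1\le n\le N$,
$$\big|(\widehat P_{e,n}-P_e)W_{t(\ell)}\big|+\frac\beta L\,\widehat P_{e,n}(W_t-P_eW_t)^2\ \lesssim\ \beta\,\Gamma_t(e)+\frac{L^2+z_e}{\beta n}.$$

The usual covering argument charges order $S$ to every pair. Theorem 1 charges that amount to all pairs together. The reason is that an entry can drop by more than $u$ in at most $2/u$ disjoint time blocks. Tall slices are therefore sparse on average, and dense slices are short.

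It remains to bound $\sum_t\Gamma_t(e_t)$. Inequality (1) says that accumulated reward plus optimal value is a supermartingale under any behavior. By Lemma 1, the same is nearly true of every later table along the learner's trajectory. A bounded supermartingale has bounded expected total drift, however long it runs. This limits the accumulated variance of every slice without any factor of the episode length.

### 4.3 Regret Bounds and Comparison with Earlier Guarantees

**Theorem 2 (main theorem).** Under Assumption 1, with probability at least $1-\delta$, Ratchet Q-Learning satisfies, for all $T$,
$$\sum_{t\le T}\mathrm{gap}(e_t)\ \lesssim\ \sum_{t\le T}\sigma(e_t)\sqrt{\frac L{n_t}}+BSAL^6\ \lesssim\ \sqrt{SAL\sum_{t\le T}\sigma(e_t)^2}+BSAL^6 .$$

The leading term is the total width of the confidence intervals that a learner would use if it already knew $V^*$. Bootstrapping, sample reuse and slow propagation together cost only $\widetilde O(BSA)$. Off-policy data help through the counts $n_t$.

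For $\gamma=1$, let $\mathcal T_0$ be the set of steps $t\le T$ that start an episode, and let $K=|\mathcal T_0|$. Define
$$\mathrm{Reg}=\sum_{t\in\mathcal T_0}V^*(s_t)-\sum_{t\le T}r_t .$$

**Theorem 3 (episodic tasks).** Let $\gamma=1$ and let Assumption 1 hold. With probability at least $1-2\delta$, the following hold for all $T$.

1. If rewards are nonnegative and sum to at most one in each episode, then with $B=1$,
$$\mathrm{Reg}\lesssim\min\big\{K,\ \sqrt{SAKL}+SAL^6\big\}\lesssim L^3\sqrt{SAK}.$$
2. In a stochastic shortest path problem with costs $-r\in[0,1]$ and $B\ge1$,
$$\mathrm{Reg}\lesssim B\sqrt{SAKL}+BSAL^6 .$$

The delay enters only through $\log N$. Suppose there are no extra data. If every policy ends an episode within $H$ steps in expectation, then $K$ episodes take at most $KH/\delta$ steps with probability $1-\delta$. If instead all costs are at least $c_{\min}>0$, part 2 gives $c_{\min}T\lesssim BK+BSAL^6$. Every episode then ends, and $L\lesssim\log(8SAKB/(c_{\min}\delta))$.

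**Theorem 4 (average reward).** Consider an MDP that never terminates and has rewards in $[0,1]$. Suppose that its optimal gain $\rho$ and bias $h$ satisfy
$$\rho+h(s)=\max_aP_{(s,a)}[r+h(s')],\qquad \max h-\min h\le D,$$
where $D\ge1$ is known. Given $T$, run Ratchet Q-Learning without extra data, with
$$1-\gamma=\min\Big\{\tfrac12,\ L^3\sqrt{SA/(DT)}\Big\},\qquad B=\frac1{1-\gamma}.$$
Then, with probability at least $1-2\delta$,
$$T\rho-\sum_{t\le T}r_t\lesssim L^3\sqrt{DSAT}.$$

**Optimality.** One-step episodes already force expected regret $\Omega(\min\{K,\sqrt{SAK}\})$ for $A\ge2$, by the bandit lower bound of Auer et al. (2002) applied at each state. So in the worst case a delay costs at most logarithmic factors, and no multi-step method can improve Theorem 3(1) by more than such factors.

The terms $B\sqrt{SAK}$ and $\sqrt{DSAT}$ match the lower bounds of Rosenberg et al. (2020) and Jaksch et al. (2010). The latter holds for $T\ge DSA$, which is the whole range in which $\sqrt{DSAT}\le T$.

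**Remark 1.** The term $BSA$ in Theorem 3(2) is also necessary. Take a chain of $S-1$ states, each with one hidden action that advances at no cost. Every other action leads to a penalty state, which costs one per step and returns to the start with probability $1/B$. The optimal cost is zero on the chain and $B$ at the penalty state. If the hidden actions are uniformly random, finishing the first episode takes at least $(S-1)(A-1)/2$ mistakes in expectation. Each mistake has expected cost $B$.

| Model | Earlier regret | This paper |
|---|---|---|
| Episodic, total reward at most one | $\sqrt{SAK}+S^2A$ (Zhang et al., 2021)† | $\sqrt{SAK}$ |
| Stochastic shortest path | $B\sqrt{SAK}+BS^2A$ (Tarbouriech et al., 2021) | $B\sqrt{SAK}+BSA$ |
| Average reward, known span | $\sqrt{DSAT}+DS^2A$ (Zamir et al., 2026) | $\sqrt{DSAT}$ |
| $H$ layers of $S$ states, rewards in $[0,1]$ | $\sqrt{H^3SAK}$ (Zhang et al., 2024) | the same, by Theorem 3(1) |

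*Table 1: Worst-case regret up to logarithms. †That bound is for episodes cut off by a deadline, while ours is for episodes ended by a terminal state (see Appendix B).*

## 5 Algorithms

**Algorithm 1: Ratchet Q-Learning**

**Input:** $B$, $\gamma$, $\delta$.

**Initialize:** $Q\equiv B$ and an empty replay buffer.

For $t=1,2,\dots$:

1. Choose $a_t\in\arg\max_aQ(s_t,a)$.
2. Observe $(r_t,s_t')$ and store it under $e_t=(s_t,a_t)$.
3. Set $Q(e_t)\leftarrow\min\{Q(e_t),U_{e_t,n_t}(V)\}$.
4. Optionally, store transitions from other policies, and apply (4) to any finite sequence of pairs that have stored outcomes.

Line 4 covers backward sweeps along a trajectory, prioritized sweeping and repeated passes over the buffer. Theorem 2 holds for all of these schedules, and also when line 4 is skipped.

While $Q\ge Q^*$, only indices with $2^j\le n$ can lower an entry. A backup therefore needs $O(\log n)$ averages over the stored outcomes of one pair.

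## 6 Related Work

Multi-step off-policy methods include Retrace (Munos et al., 2016) and Highway RL (Wang et al., 2024). Recent variants use $n$-step inequalities (Abraham et al., 2026) or gated targets (Daley, 2026; Xu et al., 2026). RUDDER redistributes delayed rewards (Arjona-Medina et al., 2019). These methods change how quickly credit travels in an update, whereas we bound the experience that learning requires.

Jiang and Agarwal (2018) asked whether long horizons make RL statistically harder. Zhang et al. (2021) obtained the bandit rate up to logarithms and an $S^2A$ term. Zhou et al. (2026) obtain asymptotically optimal regret with no dependence on the horizon. Tarbouriech et al. (2021) and Chen et al. (2021) treat stochastic shortest paths, and Zamir et al. (2026) give variance-dependent bounds for infinite horizons.

Optimality at every sample size is known when the learner need not explore. This includes generative models (Li et al., 2020), even with small memory (arXiv:2612.20059), and offline data (Li et al., 2024).

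The closest online result is that of Zhang et al. (2024). They also add the errors of all pairs before taking a union bound. They then use the independence of one layer's samples from the values of later layers, once the sample counts are fixed. Cycles destroy that independence. Theorem 1 replaces it by monotonicity in time.

Several of our ingredients are established:

- Running minima of optimistic values appear in Azar et al. (2017).
- Efroni et al. (2019) charge the cost of one-step planning to the total decrease of the table.
- Monotone confidence backups are central to Zhang et al. (2021), and (3) is a dual form of relative-entropy optimism (see Neu and Pike-Burke, 2020).
- Splitting a table into a reference and an increment is a standard form of variance reduction (Zhang et al., 2020; Jin et al., 2024). Our dyadic decomposition is an instance of chaining.
- The reduction from average to discounted reward follows Wei et al. (2020).

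The new steps are the shared budget of Theorem 1 and the use of later tables to control its variance term.

## 7 Conclusions

In a finite MDP with terminal states, a reward at the end of a long episode is no harder to learn from than an immediate reward, up to logarithms in the worst-case regret. This holds at every sample size, and a one-step method attains it. The gate that makes this possible does two things. It limits how much the table can overfit the replay buffer, and it makes later tables approximately satisfy the optimality inequality along earlier trajectories. Extending these two properties to function approximation is a natural next problem.

## Appendix A: Theoretical Analysis

We realize the process by giving each pair an infinite i.i.d. sequence of outcomes, independently across pairs. The $i$-th stored outcome of a pair is the $i$-th element of its sequence.

In Sections A.1–A.3 we rescale so that $B=1$. Constants hidden by $\lesssim$ do not depend on $\beta$.

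### A.1 Proofs for Section 4.1

**Lemma A.1.** Let $\lambda>0$, and let $X_1,X_2,\dots$ be bounded adapted variables with $\lambda X_i\le1$. Write $\mathbb E_{i-1}$ for expectation given the past. Then
$$Z=\sup_{n\ge0}\sum_{i\le n}\big(\lambda X_i-\lambda\mathbb E_{i-1}X_i-\lambda^2\mathbb E_{i-1}X_i^2\big)$$
satisfies $\Pr(Z>z)\le\exp(-z)$ for all $z\ge0$.

*Proof.* For $y\le1$ we have $\exp(y)\le1+y+y^2$. Hence
$$\mathbb E_{i-1}\exp(\lambda X_i)\le\exp(\lambda\mathbb E_{i-1}X_i+\lambda^2\mathbb E_{i-1}X_i^2).$$
The exponential of the partial sum is thus a nonnegative supermartingale that starts at one. Apply Ville's maximal inequality. ∎

**Lemma A.2.** With probability at least $1-\delta/2$, the table satisfies $Q^*\le Q\le1$ at all times.

*Proof.* Fix $e$ and $j$, and let $y=\lambda_j(Y_{V^*}-Q^*(e))$. Then $\mathbb Ey=0$ and $|y|\le1$. On $[-1,1]$,
$$\exp(y)-1\ge y+y^2/3,\qquad(\exp(y)-1)^2\le3y^2 .$$
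So $X=1-\exp(y)$ satisfies $\mathbb EX+\mathbb EX^2/9\le0$. By Lemma A.1 with $\lambda=1/9$, except with probability $\exp(-\iota_j)$,
$$\widehat P_{e,n}\exp(y)\ge1-9\iota_j/n\qquad\text{for all }n.$$

If $n\ge18\iota_j$, this gives $\log\widehat P_{e,n}\exp(y)\ge-18\iota_j/n$. For smaller $n$, the same inequality follows from $y\ge-1$.

The failure probabilities sum to at most $\delta/2$ over all $e$ and $j\ge2$. Outside these failures, $U_{e,n}(V^*)\ge Q^*(e)$ for all $e$ and $n$. Initially $Q\ge Q^*$, and monotonicity of $U_{e,n}$ preserves this at every update. ∎

**Proof of Lemma 1.** We have $V_{t'}(s_t)\ge Q_{t'}(e_t)$.

Suppose first that $Q_{t'}(e_t)=Q_t(e_t)$. This value equals $V_t(s_t)$ because $a_t$ is greedy. Since $V_{t'}\le V_t$, the first term of the maximum bounds the left side.

Otherwise the entry was last lowered after the outcome of step $t$ was stored. That update used a count $n\in[n_t,N]$ and a table $V\ge V_{t'}$. Hence
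$$Q_{t'}(e_t)=U_{e_t,n}(V)\ge\widehat P_{e_t,n}Y_{V_{t'}},$$
and the second term bounds the left side. ∎

### A.2 Proof of Theorem 1

**Lemma A.3.** Fix $N$ and $\beta\in(0,1]$. With probability at least $1-\delta/(8N^2)$, the following hold for every $f:\mathcal S\to[0,1]$. Let $m$ be the number of nonzero entries of $f$.

(a) There are $z_e(f)\ge0$ with $\sum_ez_e(f)\lesssim mL$ such that, for all $e$ and $n\le N$,
$$|(\widehat P_{e,n}-P_e)f|\lesssim\beta\,\mathrm{Var}_e(f)+\frac{L+z_e(f)}{\beta n},$$
$$\widehat P_{e,n}(f-P_ef)^2\lesssim\mathrm{Var}_e(f)+\frac{L+z_e(f)}n .$$

(b) For every interval of steps $\mathcal I\subseteq\{1,\dots,N\}$,
$$\Big|\sum_{t\in\mathcal I}\big(P_{e_t}f-f(s_t')\big)\Big|\lesssim\beta\sum_{t\in\mathcal I}\mathrm{Var}_{e_t}(f)+\frac{mL}\beta .$$

*Proof.* The zero function is trivial. First fix a nonzero $f$ with values in $\{0,1/N,\dots,1\}$.

For each pair, apply Lemma A.1 to its outcome sequence three times: to $\pm(f-P_ef)$ with $\lambda=\beta$, and to $(f-P_ef)^2$ with $\lambda=1$. Let $Z_e$ be the largest of the three suprema. Then, for all $n$,
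$$|(\widehat P_{e,n}-P_e)f|\le\beta\,\mathrm{Var}_e(f)+\frac{Z_e}{\beta n},\qquad\widehat P_{e,n}(f-P_ef)^2\le2\,\mathrm{Var}_e(f)+\frac{Z_e}n .$$

Put $z_e(f)=(Z_e-\log(3SA))_+$. For $x\ge0$ we have $\Pr(z_e(f)>x)\le\exp(-x)/(SA)$, so $\mathbb E\exp(z_e(f)/2)\le1+1/(SA)$. These variables are independent across pairs. Markov's inequality gives
$$\Pr\Big(\sum_ez_e(f)>2+2x\Big)\le\exp(-x).$$

There are at most $(SN)^m$ grid functions with $m$ nonzero entries. Give each the failure probability $(2SN)^{-m}\delta/(16N^2)$, which corresponds to $x\lesssim mL$. A union bound proves (a) on the grid.

For (b), apply Lemma A.1 to $\pm(P_{e_t}f-f(s_t'))$ with $\lambda=\beta$. Take the same union bound, now also over the two signs and the $N$ starting points.

Finally, round a general $f$ down to the grid. Its support does not grow, and each mean or centered second moment above changes by $O(1/N)$. In (a) this error is absorbed because $n\le N$. In (b) the total error is $O(1)$, which is absorbed because $m\ge1$. ∎

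**Proof of Theorem 1.** Work on the event of Lemma A.3.

Fix $\ell<\kappa$. If $t(\ell)$ is an even multiple of $2^\ell$, then $\Delta_t^\ell=0$. If $t(\ell)=(2i-1)2^\ell$, then $\Delta_t^\ell$ equals
$$\Delta^{\ell,i}=W_{(2i-1)2^\ell}-W_{2i\cdot2^\ell}.$$
These are decreases over disjoint time blocks, so $\sum_i\Delta^{\ell,i}\le2$ at every state.

Let $m_{\ell,i,u}$ be the support size of $g_u(\Delta^{\ell,i})$. This slice vanishes wherever $\Delta^{\ell,i}\le u$. Therefore
$$\sum_iu\,m_{\ell,i,u}\le2S\qquad\text{for every }\ell\text{ and }u. \tag{6}$$
Define $z_e=\sum_{\ell,i,u}u\,z_e(g_u(\Delta^{\ell,i}))$. There are $O(L^2)$ choices of $(\ell,u)$, so (6) gives $\sum_ez_e\lesssim SL^3$.

For $x\in[0,2]$ we have $\sum_uu\,g_u(x)=(x-2^{-\kappa})_+$. Consequently
$$W_{t(\ell)}=\sum_{k=\ell}^{\kappa-1}\sum_uu\,g_u(\Delta_t^k)+\text{a remainder with values in }[0,\kappa/N]. \tag{7}$$
The coefficients $u$ in (7) sum to at most $2\kappa\lesssim L$. Applying the first inequality of Lemma A.3(a) to each slice gives the required bound on $|(\widehat P_{e,n}-P_e)W_{t(\ell)}|$.

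For the second moment, take $\ell=0$ in (7), subtract the means, and apply Cauchy–Schwarz with weights $u$. The second inequality of Lemma A.3(a) then gives
$$\widehat P_{e,n}(W_t-P_eW_t)^2\lesssim L\Big(\Gamma_t(e)+\frac{L^2+z_e}n\Big).$$
Multiplying by $\beta/L$ completes the proof. ∎

The functions $W_{t(\ell)}$ will depend on the future, so their noise along the trajectory is not a martingale. We bound it uniformly as well. For a sequence of functions $F=(F_t)$, define
$$M(F)=\sum_{t\le T}\big(P_{e_t}F_t-F_t(s_t')\big).$$
Also set
$$\Gamma=\sum_{t\le T}\Gamma_t(e_t),\qquad\psi_u(x)=\int_0^xg_u(y)\,dy .$$

**Lemma A.4.** On the event of Lemma A.3, for every sequence (5) and every $T\le N$,
$$|M(F)|\lesssim\beta\Gamma+SL^3/\beta$$
whenever $F_t=W_{t(\ell)}$ or $F_t=\psi_u(\Delta_t^\ell)$, for fixed $\ell$ and $u$.

*Proof.* The steps $t\le T$ with $t(\ell)=(2i-1)2^\ell$ form an interval. Apply Lemma A.3(b) to $g_u(\Delta^{\ell,i})$ on this interval, multiply by $u$, and sum over $i$ using (6). This yields
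$$\big|M\big(u\,g_u(\Delta^\ell)\big)\big|\lesssim\beta\sum_{t\le T}u\,\mathrm{Var}_{e_t}\big(g_u(\Delta_t^\ell)\big)+SL/\beta .$$
The same bound holds for $u\,g_u(\Delta^\ell)^2/2$. Indeed, the map $x\mapsto x^2/2$ preserves supports and is 1-Lipschitz on $[0,1]$, so it does not increase variance.

For $F_t=W_{t(\ell)}$, sum these bounds according to (7). The remainder contributes at most $\kappa$. For $F_t=\psi_u(\Delta_t^\ell)$, sum them according to
$$\psi_u(x)=\tfrac u2\,g_u(x)^2+\sum_{u'>u}u'g_{u'}(x),\qquad x\in[0,2].\qquad∎$$

### A.3 Proof of Theorem 2

**Step 0: Events and notation.** For each integer $N$, let $\beta=c/L^2$, where the absolute constant $c\le1/2$ is chosen in Step 5. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/(8N^2)$, for all $e$ and $n\le N$,
$$|(\widehat P_{e,n}-P_e)Y_{V^*}|\lesssim\sigma(e)\sqrt{\frac Ln}+\frac Ln,\qquad\widehat P_{e,n}(Y_{V^*}-Q^*(e))^2\lesssim\sigma(e)^2+\frac Ln . \tag{8}$$
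Intersect (8) and the event of Lemma A.3 over all $N$, together with the event of Lemma A.2. The intersection has probability at least $1-\delta$. The rest of the proof is deterministic.

Fix $T$ and the corresponding $N$. If $\beta<1/N$, then $T<L^2/c$, and the theorem holds because every gap is at most 3. So assume $\beta\ge1/N$.

For the analysis, set $V_t=V^*$ for $t>T$. Then $W_t=V_t-V^*$ satisfies (5). Let $z_e$ be given by Theorem 1, and define
$$b_t=\sigma(e_t)\sqrt{\frac L{n_t}}+\frac L{n_t},\qquad\varepsilon_t=\beta\Gamma_t(e_t)+\frac{L^2+z_{e_t}}{\beta n_t},\qquad\Xi=\beta\Gamma+\frac{SAL^4}\beta .$$
Sums over $t$ run from 1 to $T$. Since $\sum_{t:e_t=e}1/n_t\lesssim L$, we have $\sum_t\varepsilon_t\lesssim\Xi$.

Define the Bellman residuals, their total negative part at level zero, and the quantity we will bound:
$$x_t^\ell=P_{e_t}Y_{V_{t(\ell)}}-V_{t(\ell)}(s_t),\qquad E=\sum_t(-x_t^0)_+,\qquad G=E+\sum_tb_t+\Xi .$$

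**Step 1: The backup bounds $E$.** Let $\eta_t\ge0$ be the decrease of $Q(e_t)$ in line 3 of step $t$. Entries stay in $[-2,1]$, so $\sum_t\eta_t\le3SA$. Since $a_t$ is greedy,
$$V_t(s_t)=Q_t(e_t)\le\eta_t+U_{e_t,n_t}(V_t).$$

Abbreviate $P=P_{e_t}$, $\widehat P=\widehat P_{e_t,n_t}$ and $Y=Y_{V_t}=Y_{V^*}+\gamma W_t(s')$. For every $j\ge2$ we have $|\lambda_j(Y-PY)|\le1$. The inequality $\exp(y)\le1+y+y^2$ therefore gives
$$-x_t^0\le\eta_t+(\widehat P-P)Y+\lambda_j\widehat P(Y-PY)^2+\frac{18\iota_j}{\lambda_jn_t}.$$

Choose the largest $\lambda_j$ that is at most $\min\{\beta/L,\ \sqrt{L/n_t}/\sigma(e_t)\}$. Then $j\lesssim L$, and hence $\iota_j\lesssim L$. Moreover,
$$\widehat P(Y-PY)^2\le2\widehat P(Y_{V^*}-Q^*(e_t))^2+2\widehat P(W_t-PW_t)^2 .$$
By (8) and Theorem 1, each of the last three terms in the bound on $-x_t^0$ is $\lesssim b_t+\varepsilon_t$. Thus $E\lesssim\sum_tb_t+\Xi$, and
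$$G\lesssim\sum_tb_t+\Xi . \tag{9}$$

**Step 2: A telescoping identity.** Let $F_t\ge0$ be functions with $F_{T+1}=0$. Define
$$d_t(F)=\gamma P_{e_t}F_t-F_t(s_t),$$
$$I(F)=\sum_{t\in\mathcal T_0}F_t(s_t)+(1-\gamma)\sum_tF_t(s_t'),\qquad J(F)=\sum_t(F_t-F_{t+1})(s_t').$$
Because functions vanish at $\bot$,
$$\sum_tF_t(s_t)=\sum_{t\in\mathcal T_0}F_t(s_t)+\sum_tF_{t+1}(s_t').$$
It follows that
$$\sum_td_t(F)=\gamma M(F)-I(F)+J(F). \tag{10}$$
The functional $I$ is nonnegative and monotone in $F$.

Write $W^\ell$ for the sequence $(W_{t(\ell)})_t$. It is decreasing, so $|J(W^\ell)|\le2S$. Since $\Delta^\ell=W^\ell-W^{\ell+1}$ and $\psi_u$ is 1-Lipschitz, $|J(\psi_u(\Delta^\ell))|\le4S$. By Lemma A.4, both kinds of sequence satisfy
$$|M(F)|+|J(F)|\lesssim\Xi . \tag{11}$$

The Bellman equation gives $d_t(W^\ell)=x_t^\ell+\mathrm{gap}(e_t)$. Apply (10) and (11) to $W^0$, and move the negative parts of $x_t^0$ to the right:
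$$\sum_t\mathrm{gap}(e_t)+\sum_t(x_t^0)_++I(W^0)\lesssim G. \tag{12}$$

**Step 3: Later tables have small total drift.** If $t(\ell)>T$, then $x_t^\ell\le0$ by (1). Otherwise we combine Lemma 1 with (8) and Theorem 1, whose right sides decrease in $n$. In both cases,
$$(x_t^\ell)_+\lesssim(x_t^0)_++b_t+\varepsilon_t .$$
By (12), this implies $\sum_t(d_t(W^\ell))_+\lesssim G$.

Since $W^\ell\le W^0$, equations (10)–(12) also give
$$-\sum_td_t(W^\ell)\lesssim I(W^0)+\Xi\lesssim G.$$
Using $|d|=2d_+-d$, we obtain $\sum_t|d_t(W^\ell)|\lesssim G$ for every $\ell\le\kappa$. By linearity,
$$\sum_t|d_t(\Delta^\ell)|\lesssim G\qquad\text{for every }\ell<\kappa. \tag{13}$$

**Step 4: Small drift gives small multiscale variance.** The derivative $g_u$ of $\psi_u$ is nondecreasing and $(1/u)$-Lipschitz. Hence, for $x,y\ge0$,
$$\psi_u(y)-\psi_u(x)-g_u(x)(y-x)\ge\tfrac u2\big(g_u(y)-g_u(x)\big)^2 .$$
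To see this, note that the left side is the area under $|g_u-g_u(x)|$ between $x$ and $y$. That function rises from zero to $|g_u(y)-g_u(x)|$ with slope at most $1/u$.

Fix $\ell$ and $u$, and abbreviate $\Delta=\Delta_t^\ell$ and $P=P_{e_t}$. Take $x=P\Delta$ and $y=\Delta(s')$, and average over the outcome:
$$\tfrac u2\,\mathrm{Var}_{e_t}(g_u(\Delta))\le P\psi_u(\Delta)-\psi_u(P\Delta).$$
Convexity and $\psi_u(0)=0$ imply $\gamma\psi_u(P\Delta)\ge\psi_u(\gamma P\Delta)$. Since $\psi_u$ is 1-Lipschitz,
$$\begin{aligned}
\tfrac{\gamma u}2\,\mathrm{Var}_{e_t}(g_u(\Delta))
&\le d_t\big(\psi_u(\Delta^\ell)\big)+\psi_u(\Delta(s_t))-\psi_u(\gamma P\Delta)\\
&\le d_t\big(\psi_u(\Delta^\ell)\big)+|d_t(\Delta^\ell)| .
\end{aligned}$$

Sum over $t$. The first term contributes $\lesssim\Xi$, by (10), (11) and $I\ge0$. The second contributes $\lesssim G$, by (13). Now sum over the $O(L^2)$ choices of $(\ell,u)$ and use $\gamma\ge1/2$:
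$$\Gamma\lesssim L^2G. \tag{14}$$

**Step 5: Conclusion.** By (9) and (14), there is an absolute constant $C\ge1$, independent of $c$, such that
$$G\le C\Big(\sum_tb_t+\beta L^2G+\frac{SAL^4}\beta\Big).$$
Take $c=1/(2C)$. Since $G$ is finite, we can absorb the middle term and obtain $G\lesssim\sum_tb_t+SAL^6$. Together with (12) and $\sum_tL/n_t\lesssim SAL^2$, this proves the first inequality of the theorem.

For the second, let $T_e$ be the number of steps $t\le T$ with $e_t=e$. By Cauchy–Schwarz,
$$\sum_t\frac{\sigma(e_t)}{\sqrt{n_t}}\le2\sum_e\sigma(e)\sqrt{T_e}\le2\sqrt{SA\sum_t\sigma(e_t)^2}.\qquad∎$$

### A.4 Proofs of Theorems 3 and 4

We return to general $B$. Put $\mathcal G=\sum_t\mathrm{gap}(e_t)$ and $\mathcal V=\sum_t\sigma(e_t)^2$.

The variables $Q^*(e_t)-r_t-\gamma V^*(s_t')$ are martingale differences, bounded by $4B$, with conditional variances $\sigma(e_t)^2$. Apply Lemma A.1 with each $\lambda_j$ and failure probability $\delta/(3j^2)$. Since $\mathcal V\le4B^2T$, the best index has $j\lesssim L$. So, except with probability $\delta/3$, their sum is $\lesssim\sqrt{\mathcal VL}+BL$ for all $T$. Combining this with Theorem 2,
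$$\max\Big\{\mathcal G,\ \sum_t\big(V^*(s_t)-r_t-\gamma V^*(s_t')\big)\Big\}\lesssim\sqrt{SAL\,\mathcal V}+BSAL^6 . \tag{15}$$

We bound $\mathcal V$ by the usual total-variance argument.

**Lemma A.5.** Fix $w:\mathcal S\to[-R,R]$. With probability at least $1-\delta/3$, for all $T$,
$$\sum_t\mathrm{Var}_{e_t}(w)\lesssim R\sum_t|w(s_t)-P_{e_t}w|+R^2L .$$

*Proof.* Write
$$\mathrm{Var}_{e_t}(w)=\big[P_{e_t}w^2-w(s_t')^2\big]+\big[w(s_t')^2-w(s_t)^2\big]+\big[w(s_t)^2-(P_{e_t}w)^2\big].$$
The second brackets sum to at most $R^2$. The third is at most $2R|w(s_t)-P_{e_t}w|$.

The first is a martingale difference bounded by $R^2$, with conditional variance at most $4R^2\mathrm{Var}_{e_t}(w)$. Lemma A.1 with $\lambda=1/(8R^2)$ bounds its sum by $\frac12\sum_t\mathrm{Var}_{e_t}(w)+8R^2\log(3/\delta)$. Rearranging proves the claim. ∎

**Proof of Theorem 3.** For $\gamma=1$, the sum on the left of (15) equals $\mathrm{Reg}-V^*(s_T')$. We also have
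$$\sigma(e_t)^2\le2B\,P_{e_t}|r|+2\,\mathrm{Var}_{e_t}(V^*),\qquad|V^*(s_t)-P_{e_t}V^*|\le P_{e_t}|r|+\mathrm{gap}(e_t).$$

Let $\mathcal R=\sum_t|r_t|$. Apply Lemma A.1 to $-|r_t|$ with $\lambda=1/(2B)$. Except with probability $\delta/3$, it gives $\sum_tP_{e_t}|r|\lesssim\mathcal R+BL$ for all $T$. By Lemma A.5 with $w=V^*$,
$$\mathcal V\lesssim B(\mathcal R+\mathcal G)+B^2L .$$
Insert this into (15), solve for $\mathcal G$, and substitute back:
$$\mathrm{Reg}\lesssim\sqrt{BSAL\,\mathcal R}+BSAL^6 . \tag{16}$$

In part 1, both $\mathcal R$ and $\mathrm{Reg}$ are at most $K$. The claim follows from (16) and $\min\{K,SAL^6\}\le L^3\sqrt{SAK}$.

In part 2, $\mathcal R=-\sum_tr_t\le BK+\mathrm{Reg}$. Substituting this into (16) and solving for $\mathrm{Reg}$ proves the claim. ∎

**Proof of Theorem 4.** If $T<4L^6DSA$, the trivial bound $T$ suffices. Otherwise $1-\gamma=L^3\sqrt{SA/(DT)}$ and $(1-\gamma)D\le1/2$.

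Shift $h$ so that $0\le h\le D$, and let $v=\rho/(1-\gamma)+h$. The discounted Bellman optimality operator $\mathcal B$ satisfies $\mathcal Bv\le v$ and $\mathcal B(v-D)\ge v-D$. Its fixed point therefore obeys $v-D\le V^*\le v$. So $w=V^*-\rho/(1-\gamma)$ satisfies $|w|\le D$. Assumption 1 holds with $B=1/(1-\gamma)$.

The Bellman equation gives
$$w(s_t)-\gamma P_{e_t}w=P_{e_t}r-\rho+\mathrm{gap}(e_t),$$
and hence $|w(s_t)-P_{e_t}w|\le2+\mathrm{gap}(e_t)$. Also $\sigma(e)^2\le2+2\,\mathrm{Var}_e(w)$. By Lemma A.5,
$$\mathcal V\lesssim D(T+\mathcal G)+D^2L .$$

Insert this into (15), and use $BSAL^6=L^3\sqrt{DSAT}$ and $T\ge4L^6DSA$. Solving for $\mathcal G$ shows that the right side of (15) is $\lesssim L^3\sqrt{DSAT}$.

Finally, since $s_t'=s_{t+1}$,
$$\sum_t(\rho-r_t)=\sum_t\big(V^*(s_t)-r_t-\gamma V^*(s_t')\big)+\sum_t\big(\gamma w(s_{t+1})-w(s_t)\big).$$
The first sum on the right is bounded by (15). The second is at most $2D+(1-\gamma)DT\lesssim L^3\sqrt{DSAT}$. ∎

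## Appendix B: Limitations

The results are for finite MDPs, and we report no experiments. The algorithm keeps its replay buffer, so we do not claim memory proportional to a Q-table. It needs the bound $B$, or $D$ and $T$ in Theorem 4. We have not optimized the powers of $L$.

Episodes in our model end at a terminal state. A hard deadline of $H$ steps has to be encoded in the state, which multiplies $S$ by $H$. We therefore do not remove the $S^2A$ term from the deadline model of Zhang et al. (2021). Likewise, Theorem 4 removes the extra factor of $S$ from the worst-case average-reward bound, but not from the variance-dependent average-reward bound of Zamir et al. (2026).

Our conclusion that one-step backups suffice concerns worst-case regret under optimistic exploration. Multi-step operators may still save computation, and they may help under undirected exploration or function approximation.
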